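# Worst-Case Convergence Exponents for Uncertainty Propagation via Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a non-linear stochastic system can be approximated by a finite mixture of its transition kernels. We ask how fast the Total Variation (TV) error of such a mixture can decay with its size $K$, in the worst case over the state distribution. We associate with the kernel a capacity $\Gamma_\alpha$ for each $\alpha>0$, and show that error $O(K^{-\alpha})$ is attainable whenever $\Gamma_\alpha$ is finite. For kernels with polynomial covering numbers we prove the converse, up to logarithmic factors. In this class, a system whose blocks receive independent noises has the exponent of its worst block, however the blocks are coupled. For additive, compactly supported noise, and bounded dynamics whose range has interior, the capacity is finite exactly when the noise density or its characteristic function satisfies an explicit integrability condition. Smooth distributions can be strictly easier than the worst case: for uniform noise on a disc the worst-case exponent is $3/4$, while compactly supported $C^2$ mixing densities admit an exponent of at least $10/13$.

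## I. Introduction

Verifying a chance constraint for a stochastic system requires the distribution of its state, which is rarely available in closed form. Figueiredo, Patane, Lahijanian and Laurenti [1] approximate this distribution by a mixture of one-step transition kernels. They bound the TV error and prove convergence for a large class of noises. Their bound charges each cell of a partition separately, and for non-degenerate systems in $\mathbb R^d$ it cannot decay faster than $K^{-1/d}$. The errors of different cells may cancel, however. This raises our question: how fast can these mixtures converge, and which property of the noise decides the rate?

Later work on this scheme uses the Wasserstein distance, see e.g. [2]. In TV, the optimal size is known for scalar Gaussian location mixtures [3]. For general kernels, randomly sampled mixtures are studied under the name of soft covering [4], [5], but sampling does not beat $K^{-1/2}$. Faster rates are known under smoothness or spectral hypotheses, with matching lower bounds for particular dictionaries [6], [7]. Discrepancy theory supplies upper bounds for uniform noise on boxes and balls [8], [9]. Closest in spirit are [10], [11], which describe the balancing of finitely many vectors by factorization norms, up to logarithms of the dimension. We know of no earlier result that identifies the TV exponent of a general kernel or describes its behaviour under interconnection.

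In this work, we enclose the transition densities in an ellipsoid of a weighted $L^2$ space, and optimize both the ellipsoid and the weight. The resulting capacity has an exact dual, which makes it multiplicative and yields lower bounds with no dependence on the dimension of the ellipsoid. The proof combines John's ellipsoid argument with Lewis's change of density [12]. Pairing a multiplicative norm with determinant bounds is an idea from [10], and the use of entropy to limit approximation rates goes back to Carl [13].

In summary, our contributions are: i) an error bound in terms of the capacity, ii) a converse under a polynomial covering assumption, iii) the resulting exponents for interconnected systems and for bounded additive noise, and iv) a construction that beats the worst-case exponent for smooth densities under disc noise.

## II. Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a$ or $\ell^a$ (quasi-)norm. Distributions are identified with their densities when these exist, so that $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. The Fourier transform is $\hat\rho(\xi)=\int\rho(y)e^{-2\pi i\langle\xi,y\rangle}dy$. Positive constants $c,C$ may change between occurrences and never depend on $K$. A set of probability densities is *residual* if it contains a countable intersection of sets that are open and dense among all probability densities, in the $L^1$ metric. By Baire's theorem such a set is dense.

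### B. System Description

We consider

$$x_{t+1}=g(x_t,\varepsilon_t),\qquad x_t\in\mathbb R^d,\tag{1}$$

where the noises are i.i.d. and independent of $x_0$, which has a density. We assume that $g(x,\varepsilon_t)$ has a density $p_x$ and that $x\mapsto p_x$ is continuous in $L^1$. We put $\mathcal F=\{p_x:x\in\mathbb R^d\}$ and $p_\mu=\int p_x\,d\mu(x)$.

The following condition is used for lower bounds.

**Assumption 1.** There is $D$ such that, for all $\eta\in(0,1)$, the family $\mathcal F$ is covered by $(2/\eta)^D$ balls of radius $\eta$ in $L^1$.

**Example 1.** Let $g(x,\varepsilon)=f(x)+\varepsilon$ with $f$ bounded and continuous. Assumption 1 holds if the noise density satisfies $\|\rho(\cdot+z)-\rho\|_1\le C|z|^c$. This covers every density of bounded variation.

### C. Problem Statement

**Definition 1 (Mixture exponent).** For a probability measure $\mu$, let

$$e_K(\mu)=\inf_\nu \mathrm{TV}(p_\mu,p_\nu),$$

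where $\nu$ ranges over probability measures with at most $K$ atoms. Let $e_K=\sup_\mu e_K(\mu)$. The *mixture exponent* is

$$\alpha^*=\sup\{\alpha\ge0: e_K=O(K^{-\alpha})\}.$$

**Problem 1.** Determine $\alpha^*$ from the kernel, and construct mixtures that attain every smaller exponent over a finite horizon.

*Approach.* Section III defines the capacity and states the general results. Section IV gives the construction, Section V treats specific noises, and Section VI contains the proofs.

## III. Stochastic Approximation Scheme

The scheme of [1] starts from $\hat{\mathbb P}_{x_0}=\mathbb P_{x_0}$. At each step it chooses a partition $\mathcal X^{(1)},\dots,\mathcal X^{(K)}$ and points $x^{(k)}\in\mathcal X^{(k)}$, and sets

$$\hat{\mathbb P}_{x_t}=\sum_{k=1}^K\hat{\mathbb P}_{x_{t-1}}(\mathcal X^{(k)})\,p_{x^{(k)}}.\tag{2}$$

The algorithm in [1] uses boxes, whereas we allow all Borel partitions. Then (2) can produce every $p_\nu$ with at most $K$ atoms. Indeed, $\hat{\mathbb P}_{x_{t-1}}$ has a density, so we can cut the space into slabs with the prescribed masses and reassign the $k$-th atom to the $k$-th slab. Hence $e_K(\mu)$ is the optimal one-step error of (2).

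### A. Total variation bounds

An *ellipsoid* is a set

$$\Big\{q\sum_j\lambda_jb_j\psi_j:\ |b|\le1\Big\},$$

where $q$ is a probability density, $(\psi_j)$ is a finite or countable orthonormal system in $L^2(q)$, and $\lambda_1\ge\lambda_2\ge\dots>0$ are the semi-axes.

**Definition 2 (Capacity).** Let $\mathcal F$ be a finite family of densities. For $0<\alpha\le\frac12$, put $r=1/(1-\alpha)$ and

$$\Gamma_\alpha(\mathcal F)=\sup_\mu\int\Big(\sum_x\mu_xp_x(y)^r\Big)^{1/r}dy,$$

where $\mu$ ranges over probability vectors. For $\alpha>\frac12$, put $\theta=1/(\alpha-\frac12)$ and

$$\Gamma_\alpha(\mathcal F)=\inf\{\|\lambda\|_\theta:\ \text{an ellipsoid with semi-axes }\lambda\text{ contains }\mathcal F\}.$$

For an infinite family, take the supremum over its finite subfamilies.

**Theorem 1.** *If $\Gamma_\alpha=\Gamma_\alpha(\mathcal F)$ is finite, then $e_K\le5^\alpha\Gamma_\alpha K^{-\alpha}$ for all $K$. Moreover, (2) can be run with at most $K$ components so that, for all $t$,*

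$$\mathrm{TV}(\mathbb P_{x_t},\hat{\mathbb P}_{x_t})\le t\,5^\alpha\Gamma_\alpha K^{-\alpha}.$$

Thus $\lceil5(T\Gamma_\alpha/\delta)^{1/\alpha}\rceil$ components give accuracy $\delta$ up to time $T$. For $\alpha\le\frac12$, the quantity $\alpha^{-1}\log\Gamma_\alpha$ is the maximal Sibson information of order $r$, and the theorem is a form of the known soft-covering bound [5].

### B. Convergence Analysis

Our main result is that a finite capacity is also necessary, up to logarithms. This remains true when the components are taken from another family.

**Theorem 2.** *Suppose $\Gamma_\alpha(\mathcal F)=\infty$. Let $\mathcal D_K$ be families of densities such that, for a fixed $D$ and all $\eta\in(0,1)$, $\mathcal D_K$ is covered by $(2K/\eta)^D$ balls of radius $\eta$ in $L^1$. Let $e^{\mathcal D}_K(\mu)$ be the TV distance from $p_\mu$ to the mixtures of $K$ members of $\mathcal D_K$. Then, for a residual set of densities $\mu$,*

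$$\limsup_{K\to\infty}\ K^\alpha(\log K)^{2\alpha+2}\,e_K^{\mathcal D}(\mu)=\infty .$$

Taking $\mathcal D_K=\mathcal F$ solves Problem 1 under Assumption 1.

**Corollary 1.** *Under Assumption 1, $\Gamma_\alpha$ is finite for $0<\alpha<\alpha^*$ and infinite for $\alpha>\alpha^*$. For a residual set of initial densities, no choice of partitions gives error $O(K^{-\alpha})$ at time $1$ for any $\alpha>\alpha^*$.*

**Remark 1.** One may also take for $\mathcal D_K$ all Gaussians with mean of norm at most $K^c$ and covariance between $K^{-c}I$ and $K^cI$. Under Assumption 1, such Gaussian mixtures cannot improve the worst-case exponent.

*Interconnected systems.* Suppose the state consists of $n$ blocks, with

$$x^i_{t+1}=g_i(x_t,\varepsilon^i_t),\qquad \varepsilon_t^1,\dots,\varepsilon_t^n\ \text{independent}.\tag{3}$$

Each $g_i$ may depend on the whole state. Let $\mathcal F_i$ be the family of densities of $g_i(x,\varepsilon^i_t)$, and let $\alpha_i^*$ be its mixture exponent. We write $\mathcal F\otimes\mathcal F'$ for the family of all product densities.

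**Theorem 3.** *For all families and all $\alpha>0$,*

$$\Gamma_\alpha(\mathcal F\otimes\mathcal F')=\Gamma_\alpha(\mathcal F)\,\Gamma_\alpha(\mathcal F').$$

*If every $\mathcal F_i$ satisfies Assumption 1, then System (3) has exponent $\alpha^*=\min_i\alpha_i^*$.*

The number of blocks therefore affects only the constant in Theorem 1, through $\Gamma_\alpha\le\prod_i\Gamma_\alpha(\mathcal F_i)$. That constant can be exponential in $n$.

*Additive noise.* Here finiteness of the capacity is explicit.

**Theorem 4.** *Let $g(x,\varepsilon)=f(x)+\varepsilon$, where $f$ is bounded and continuous and its range has non-empty interior. Let the noise density $\rho$ have compact support. Then*

$$\Gamma_\alpha<\infty\iff\begin{cases}\rho\in L^{1/(1-\alpha)}(\mathbb R^d),&0<\alpha\le\frac12,\\[2pt] \hat\rho\in L^{1/\alpha}(\mathbb R^d),&\alpha>\frac12.\end{cases}$$

*If $\rho$ also satisfies the condition of Example 1, then $\alpha^*$ is the supremum of these $\alpha$.*

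## IV. Algorithm

For $\alpha\le\frac12$, independent sampling suffices. For $\alpha>\frac12$, we first replace $\hat{\mathbb P}_{x_{t-1}}$ by a measure $\mu$ on a fine finite subset $F$ of its support. We then reduce $\mu$ by matching the leading coordinates of an ellipsoid exactly and balancing the others. The procedure is an iterated rounding of Beck–Fiala type [8], with directions chosen in the spirit of [14].

**Algorithm 1 (Reduction to at most $3n$ components).** The input is $\mu$ and the coordinates $b(x)$ of the densities $p_x$, $x\in F$, in an ellipsoid.

1. Split atoms into copies until $w^0=n\mu$ lies in $[0,1]^F$. Set $w=w^0$.
2. Define $Zv=\sum_xv_xb(x)$ and $\Psi(w)=|Z(w-w^0)|^2-2|w|^2$.
3. While $J=\{x:0<w_x<1\}$ has at least $2n$ elements:
   - Choose a unit vector $v$ supported on $J$ that minimizes $|Zv|$, subject to $\sum_xv_x=0$ and $(Zv)_j=0$ for $j<n$.
   - Move $w$ to the endpoint of the segment $(w+\mathbb Rv)\cap[0,1]^F$ with the smaller value of $\Psi$.
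4. Return $\nu=w/n$.

For additive noise, Section VI-E gives an explicit ellipsoid. We make no claim about the cost of finding one in general.

## V. Case Studies

### A. Tightness of the Bounds

Theorem 4 gives the following exponents, since the Fourier transforms involved are Bessel functions divided by powers. Here $a>0$.

| Noise density in $\mathbb R^d$ | $\alpha^*$ |
|---|---|
| Uniform on a box | $1$ |
| Uniform on a ball | $\frac12+\frac1{2d}$ |
| Proportional to $\prod_i(1-y_i^2)_+^{a-1}$ | $a$ |
| Proportional to $(1-\lvert y\rvert^2)_+^{a-1}$ | $\min\{a,\ \frac12+\frac{2a-1}{2d}\}$ |

Consider the planar linear benchmark of [1] with uniform initial law and uniform noise on a square. Its states stay bounded, so we may truncate $f$. Theorem 1 then gives error $O(K^{-\alpha})$ for every $\alpha<1$ at each fixed time.

The exponent $1$ is exact for this particular system. For $t\ge1$, the first marginal of $\mathbb P_{x_t}$ has slope bounded away from zero on some interval. The first marginal of (2) is a step function with at most $2K$ jumps, so the error is at least $c/K$.

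By comparison, the bound of [1, Thm. 1] is at least $cK^{-1/2}$ for every partition. Indeed, $\mathrm{TV}(p_x,p_{x'})\ge c\min\{1,|x-x'|\}$, and $\hat{\mathbb P}_{x_{t-1}}$ has a uniformly bounded density. Half of its mass therefore lies at distance at least $cK^{-1/2}$ from any $K$ points.

### B. Smooth densities under disc noise

For uniform noise on a disc, $\alpha^*=3/4$. One might expect smoothness not to help here either. By theorems of Beck and Montgomery (see [8]), $K^{-3/4}$ is optimal even for equal-weight approximation of Lebesgue measure, when the error on discs is measured in mean square over centres and radii. In TV, with the radius fixed by the noise, this expectation fails.

**Theorem 5.** *Let $d=2$ and $g(x,\varepsilon)=f(x)+\varepsilon$, with $\varepsilon$ uniform on a disc. If the law of $f(x)$ under $\mu$ has a compactly supported $C^2$ density, then*

$$e_K(\mu)=O(K^{-10/13}\log K).$$

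The construction places the centres of the components on short arcs of the same radius as the noise. Large errors arise where a translate of the noise disc is tangent to an arc, and the arcs are arranged so that these translates form a small set.

## VI. Proofs

### A. Proof of Theorem 1

By continuity, $p_\mu$ is an $L^1$ limit of finite mixtures with atoms in the support of $\mu$. We may therefore assume that $\mu$ has finite support $F$.

Let $\alpha\le\frac12$, and let $\nu$ be the empirical measure of $K$ independent samples $X_i\sim\mu$. Symmetrization, the inequality $r\le2$ and Jensen's inequality give

$$\mathbb E|p_\nu(y)-p_\mu(y)|\le\frac2K\,\mathbb E\Big(\sum_ip_{X_i}(y)^2\Big)^{1/2}\le2K^{-\alpha}\Big(\sum_x\mu_xp_x(y)^r\Big)^{1/r}.$$

Integrating, $e_K\le\Gamma_\alpha K^{-\alpha}$.

Let $\alpha>\frac12$ and $K\ge3$. Run Algorithm 1 with $n=\lfloor K/3\rfloor\ge K/5$. In Step 3 the admissible vectors form a space of dimension at least $|J|-n\ge|J|/2$. The squared Hilbert–Schmidt norm of $Z$ on $\mathbb R^J$ is at most $|J|$, so the chosen $v$ has $|Zv|^2\le2$. Thus $\Psi$ is concave on the segment, and the move does not increase it. Each move shrinks $J$.

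At termination, at most $n$ entries of $w$ equal $1$ and fewer than $2n$ are fractional. Since $\Psi(w)\le0$, we have $|Z(w-w^0)|^2\le2|w|^2\le2n$. The first $n-1$ coordinates of $Z(w-w^0)$ vanish, so Cauchy–Schwarz gives

$$\|p_\nu-p_\mu\|_1\le\lambda_n\sqrt{2/n}\le\sqrt2\,\|\lambda\|_\theta\,n^{-\alpha}.$$

Hence $e_K\le2^{-1/2}5^\alpha\Gamma_\alpha K^{-\alpha}$. This also holds for $K\le2$, because $\lambda_1\ge\|p_x\|_1=1$ implies $\Gamma_\alpha\ge1$.

In both cases $e_K<5^\alpha\Gamma_\alpha K^{-\alpha}$, so the latter error is achieved by an actual mixture. Finally, a Markov kernel does not increase TV, so the one-step errors add, as in [1]. ∎

### B. Duality and volume

A *test of size $k$* consists of finitely many members $p_{x_i}$ of the family, with repetitions allowed, vectors $m_i\in\mathbb R^k$ with $\sum_i|m_i|\le1$, and a measurable $\mathbb R^k$-valued function $\phi$ with $|\phi|\le1$. Its matrix is

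$$B=\sum_i\int m_i\,\phi(y)^{\mathsf T}p_{x_i}(y)\,dy.$$

We denote the singular values of $B$ by $\beta_1\ge\beta_2\ge\cdots$.

**Lemma 1.** *For $\alpha>\frac12$ and $\tau=1/(1+\alpha)$, the capacity $\Gamma_\alpha$ is the supremum of $\|\beta\|_\tau$ over all tests.*

*Proof.* It suffices to treat finite families. Given an ellipsoid containing the family, write $B=M\Lambda N$ with

$$M=\sum_im_ib(x_i)^{\mathsf T},\qquad \Lambda=\operatorname{diag}(\lambda),\qquad N=\int\psi\,\phi^{\mathsf T}q .$$

The trace norm of $M$ is at most $1$. By Bessel's inequality, so is the Hilbert–Schmidt norm of $N$. Since $1/\tau=1+1/\theta+1/2$, Hölder's inequality for Schatten quasi-norms gives $\|\beta\|_\tau\le\|\lambda\|_\theta$. We now construct an ellipsoid and a test with equality.

*An extremal problem.* Let $a=(a_1,\dots,a_k)$ be a basis of the span of the family, and write $p_x=\langle\xi_x,a\rangle$. Consider matrices $P\succ0$ with $\xi_x^{\mathsf T}P^{-1}\xi_x\le1$ for all $x$, and densities $q$ for which $G_q=\int aa^{\mathsf T}/q$ is finite, with $0/0=0$. Minimize

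$$S=\operatorname{tr}\,(P^{1/2}G_qP^{1/2})^{\theta/2}.$$

This expression is increasing in each of $P$ and $G_q$. Both are bounded below by $cI$, because $P\succeq\xi_x\xi_x^{\mathsf T}$ for all $x$ and $w^{\mathsf T}G_qw\ge\|\langle w,a\rangle\|_1^2$. Both are therefore bounded along a minimizing sequence, and we may assume that they converge to $P$ and $G$.

By Komlós's theorem [15], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Let $q$ be such a limit of the densities. Convexity of $1/q$ and Fatou's lemma give $\int q\le1$ and $G_q\preceq G$. Normalizing $q$ can only decrease $G_q$, so the minimum is attained.

Change basis so that $P=I$ and $G_q=\Lambda^2$ is diagonal. The functions $\psi_j=a_j/(\lambda_jq)$ then define an ellipsoid containing the family, with $\|\lambda\|_\theta=S^{1/\theta}$.

*Variation of $q$.* Put $H=\Lambda^{\theta/2-1}$ and $q'=|Ha|/\int|Ha|$. For $0<\eta<1$,

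$$G_{(1-\eta)q+\eta q'}\preceq G_q+\eta(G_{q'}-G_q).$$

The gradient of $G\mapsto\operatorname{tr}G^{\theta/2}$ at $\Lambda^2$ is $\frac\theta2H^2$. Minimality and Cauchy–Schwarz therefore give

$$S=\operatorname{tr}H^2G_q\le\operatorname{tr}H^2G_{q'}=\Big(\int|Ha|\Big)^2\le\int\frac{|Ha|^2}q=S.$$

Equality forces $|Ha|=\sqrt S\,q$ almost everywhere.

*Variation of $P$.* We claim that $\Lambda^\theta/S$ lies in the convex hull of the matrices $\xi_x\xi_x^{\mathsf T}$ with $|\xi_x|=1$. All these matrices have trace $1$. If the claim failed, separation would thus give a symmetric $A$ with $\operatorname{tr}\Lambda^\theta A>0$ and $\xi_x^{\mathsf T}A\xi_x<0$ whenever $|\xi_x|=1$. Then $P=(I+\eta A)^{-1}$ is feasible for small $\eta>0$, and $S$ has derivative $-\frac\theta2\operatorname{tr}\Lambda^\theta A<0$. This contradicts minimality.

*The test.* Write $\Lambda^\theta/S=\sum_x\mu_x\xi_x\xi_x^{\mathsf T}$. Take $m_x=\mu_x\xi_x$ and $\phi=Ha/(\sqrt S\,q)$. Then

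$$B=S^{-3/2}\Lambda^\theta G_qH=S^{-3/2}\Lambda^{1+3\theta/2}.$$

Since $\tau(1+3\theta/2)=\theta$, we obtain $\|\beta\|_\tau=S^{1/\tau-3/2}=S^{1/\theta}$. ∎

Let $\mathcal A$ be the set of finite combinations $\sum_ic_ip_{x_i}$ with $\sum_i|c_i|\le1$. Let $\gamma_k$ be the infimum of the radii for which $2^k$ balls of $L^1$ cover $\mathcal A$.

**Lemma 2.** *For any test, let $\Pi_k$ be the orthogonal projection onto the first $k$ left singular vectors of $B$. Then*

$$\beta_k\le\frac{9\gamma_k}k\sum_i|\Pi_km_i|\le\frac{9\gamma_k}{k}.$$

*Proof.* Project $m_i$ and $\phi$ onto the first $k$ left and right singular vectors, respectively, and renormalize the $m_i$. It then suffices to prove $k|\det B|^{1/k}\le9\gamma_k$ for a test of size $k$ with $\det B\ne0$.

Put $a=\sum_im_ip_{x_i}$, so that $B=\int a\phi^{\mathsf T}$. Define the convex bodies

$$U=\Big\{w:\sum_i|\langle w,m_i\rangle|\le1\Big\},\qquad V=\{w:\|\langle w,a\rangle\|_1\le1\}.$$

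Let $v_k\le(2\pi e/k)^{k/2}$ be the volume of the Euclidean unit ball. The norm defining $U$ has spherical mean at most $k^{-1/2}$. Polar coordinates and Jensen's inequality give $\operatorname{vol}U\ge v_kk^{k/2}$.

The polar of $V$ is the zonoid $V^\circ=\{\int a\chi:|\chi|\le1\}$. The volume formula for zonoids [16] and the Cauchy–Binet formula read

$$\operatorname{vol}V^\circ=\frac{2^k}{k!}\int|\det[a(y_j)]|\,dy_1\cdots dy_k,$$

$$\det B=\frac1{k!}\int\det[a(y_j)]\det[\phi(y_j)]\,dy_1\cdots dy_k .$$

By Hadamard's inequality, $\operatorname{vol}V^\circ\ge2^k|\det B|$. Santaló's inequality for symmetric bodies, $\operatorname{vol}V\operatorname{vol}V^\circ\le v_k^2$ [16], then gives $\operatorname{vol}V\le v_k^2/(2^k|\det B|)$.

The map $w\mapsto\langle w,a\rangle$ sends $U$ into $\mathcal A$. The preimage of a ball of radius $\eta$ lies in a translate of $2\eta V$. For $\eta>\gamma_k$ we thus have $\operatorname{vol}U\le2^k(2\eta)^k\operatorname{vol}V$. This yields $k|\det B|^{1/k}\le2\sqrt{2\pi e}\,\eta\le9\eta$. ∎

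### C. Proof of Theorem 2 and Corollary 1

Put $\eta_K=K^{-\alpha}(\log3K)^{-2\alpha-2}$. The sets of densities

$$\mathcal M_j=\{\mu:\ e_K^{\mathcal D}(\mu)\le j\eta_K\ \text{for all }K\}$$

are closed. It suffices to show that if one of them has an interior point $\mu_0$, then $\Gamma_\alpha<\infty$.

For some $c>0$, this $\mathcal M_j$ contains $(1-c)\mu_0+c\mu$ for every density $\mu$. Rounding components and weights covers the $K$-term mixtures from $\mathcal D_K$ by $\exp(CK\log3K)$ balls of radius $C\eta_K$. Hence that many closed balls of radius $C\eta_K$ cover all the $p_\mu$. By continuity, they also cover all finite mixtures of kernels.

Every element of $\mathcal A$ is a difference of two such mixtures, each multiplied by a number in $[0,1]$. So $\mathcal A$ has a cover of the same form, with a larger $C$. Taking $K$ to be a small multiple of $k/\log k$ gives

$$\gamma_k\le Ck^{-\alpha}(\log3k)^{-\alpha-2}.\tag{4}$$

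If $\alpha>\frac12$, Lemma 2 shows that every test satisfies

$$\sum_k\beta_k^\tau\le C\sum_{k\ge1}k^{-1}(\log3k)^{-(\alpha+2)/(\alpha+1)}<\infty.$$

Lemma 1 gives $\Gamma_\alpha<\infty$.

If $\alpha\le\frac12$, take any $x_1,\dots,x_n$ and put $a=(p_{x_1},\dots,p_{x_n})$. Let $m_i$ be the $i$-th basis vector divided by $n$, and let $\phi=a/|a|$. This test has $\operatorname{tr}B=n^{-1}\int|a|$ and $\sum_i|\Pi_km_i|\le\sqrt{k/n}$. By Lemma 2,

$$\int\Big(\sum_{i\le n}p_{x_i}^2\Big)^{1/2}\le9\sqrt n\sum_{k\le n}\frac{\gamma_k}{\sqrt k}.\tag{5}$$

For $\alpha=\frac12$ the last sum is bounded by (4). This bounds the integral defining $\Gamma_{1/2}$ for rational weights, and hence for all weights.

For $\alpha<\frac12$, the right side of (5) is at most $Cn^{1-\alpha}(\log3n)^{-2}$. Fix a finitely supported $\mu$. Let $Q_y$ be the decreasing rearrangement on $(0,1)$ of $x\mapsto p_x(y)$ under $\mu$. For independent $X_i\sim\mu$,

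$$Q_y(1/n)\le2\,\mathbb E\max_{i\le n}p_{X_i}(y),\qquad \|Q_y\|_r\le\sum_{j\ge1}2^{-j(1-\alpha)}Q_y(2^{-j}).$$

Integrating in $y$ and using (5) with $n=2^j$ gives $\Gamma_\alpha\le C\sum_jj^{-2}$. This proves Theorem 2.

In Corollary 1, finiteness below $\alpha^*$ follows from Theorem 2, and infiniteness above $\alpha^*$ from Theorem 1. For the last claim, intersect the residual sets over rational $\alpha>\alpha^*$. ∎

### D. Proof of Theorem 3

Let $\alpha>\frac12$. Tensor products of ellipsoids are ellipsoids with semi-axes $\lambda_i\lambda'_j$, which gives "$\le$". Tensor products of tests are tests with singular values $\beta_i\beta'_j$, which gives "$\ge$" by Lemma 1.

Let $\alpha\le\frac12$. Product weights give "$\ge$". For general weights and fixed $y$, homogeneity gives

$$\int\Big(\sum_{x,x'}\mu_{xx'}\,p_x(y)^rp'_{x'}(y')^r\Big)^{1/r}dy'\le\Gamma_\alpha(\mathcal F')\Big(\sum_{x,x'}\mu_{xx'}\,p_x(y)^r\Big)^{1/r}.$$

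Integrating in $y$ gives "$\le$".

For System (3), $\mathcal F\subseteq\bigotimes_i\mathcal F_i$. If $0<\alpha<\min_i\alpha_i^*$, each factor has finite capacity by Corollary 1, so $\alpha^*\ge\alpha$ by Theorem 1. Conversely, taking the $i$-th marginal does not increase TV and preserves the mixing measure. Hence $\alpha^*\le\alpha_i^*$. ∎

### E. Proof of Theorem 4

Rescale so that the range of $f$ and the support of $\rho$ lie in $[-\frac18,\frac18]^d$. Identify $[-\frac12,\frac12)^d$ with the torus, and let $\mathcal T$ be the family of all translates of $\rho$ on it. Then $\mathcal F\subseteq\mathcal T$, and $\mathcal T$ is a finite union of translates of $\mathcal F$.

Finite unions preserve finiteness of the capacity. For $\alpha\le\frac12$, split the sum in Definition 2. For $\alpha>\frac12$, split the matrix of a test and use the Schatten quasi-triangle inequality. It therefore suffices to compute $\Gamma_\alpha(\mathcal T)$.

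For $\alpha\le\frac12$, we have $\Gamma_\alpha(\mathcal T)=\|\rho\|_r$. The upper bound is Jensen's inequality. For the lower bound, use empirical measures of independent uniform translations, the strong law of large numbers and Fatou's lemma.

For $\alpha>\frac12$, put $\kappa=1/\alpha$ and $\sigma_j=|\hat\rho(j)|$ for $j\in\mathbb Z^d$. We show that $\Gamma_\alpha(\mathcal T)=\|\sigma\|_\kappa$. Let $(\psi_j)$ be the real Fourier basis, with a cosine and a sine for each pair $\pm j$.

If $\|\sigma\|_\kappa<\infty$, take $q=1$ and $\lambda_j=\sigma_j^{1-\kappa/2}\|\sigma\|_\kappa^{\kappa/2}$, omitting the indices with $\sigma_j=0$. Every translate has $|b|^2=\sum_j\sigma_j^2/\lambda_j^2=1$. Since $\theta(1-\kappa/2)=\kappa$, we have $\|\lambda\|_\theta=\|\sigma\|_\kappa$.

Conversely, let $J$ be a finite symmetric set containing $0$. Put

$$\pi_j=\frac{\sigma_j^\kappa}{\sum_{i\in J}\sigma_i^\kappa},\qquad \phi=(\sqrt{\pi_j}\,\psi_j)_{j\in J},$$

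so that $|\phi|=1$. Take a uniform grid $\mathcal G$ on which these $\psi_j$ are orthonormal, and assign $m_z=\phi(z)/|\mathcal G|$ to the translate by $z\in\mathcal G$. On each pair $\pm j$, the matrix $B$ is $\pi_j\sigma_j$ times a rotation, and $B$ is block diagonal. As $(\kappa+1)\tau=\kappa$, we get $\|\beta\|_\tau=(\sum_{j\in J}\sigma_j^\kappa)^{1/\kappa}$. Now let $J$ increase.

Finally, the Plancherel–Pólya theorem [17] states that, for $\rho$ supported strictly inside the period cube and $0<\kappa<\infty$, the samples $(\hat\rho(j))$ lie in $\ell^\kappa$ exactly when $\hat\rho\in L^\kappa$. The statement about $\alpha^*$ follows from Corollary 1. ∎

### F. Proof of Theorem 5

Let $u$ be the density of $f(x)$, and scale the disc to radius $1$. By a finite smooth partition of unity and translation, we may assume that $u$ is supported in $[-\frac14,\frac14]^2$. We choose the centres of the components in this support. They are limits of points in the range of $f$, which suffices by continuity. Write $D_y$ for the unit disc centred at $y$.

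*From the density to arcs.* Let $L\ge64$, $w=L^{-1/3}$ and $h(t)=\sqrt{1-t^2}$. Cover $[-\frac14,\frac14]$ by $O(1/w)$ disjoint intervals $I_j\subset[-\frac12,\frac12]$ of length $w$ and centre $t_j$. Let $\vartheta_j$ be independent and uniform on $[0,1]$. On each arc

$$z_1=h(z_2-2t_j)+(\ell+\vartheta_j)/L,\qquad z_2\in I_j,\quad \ell\in\mathbb Z,$$

place the measure $L^{-1}u(z)\,dz_2$. Call the sum $\nu_1$.

For fixed $z_2=t\in I_j$, this replaces the integral over a chord of $D_y$ by a Riemann sum. Put

$$\Phi_j^\pm(t)=\pm h(t-y_2)-h(t-2t_j),\qquad A^\pm(t)=u(y_1\pm h(t-y_2),t).$$

Let $\operatorname{saw}(z)=z-\lfloor z\rfloor-\frac12$. By the Euler–Maclaurin formula, for almost every $y$ the error of the Riemann sum is

$$L^{-1}\sum_\pm\mp A^\pm(t)\operatorname{saw}\big(Ly_1+L\Phi_j^\pm(t)-\vartheta_j\big)+O(L^{-2}).$$

The same formula on a whole line shows that $\nu_1$ has mass $1+O(L^{-2})$. Expanding the sawtooth in its boundedly convergent Fourier series gives

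$$|(\nu_1-u)(D_y)|\le\frac C{L^2}+\sum_{k\ge1}\sum_\pm\frac1{kL}\Big|\sum_je^{-2\pi ik\vartheta_j}R^\pm_{jk}(y)\Big|,\tag{6}$$

where

$$R^\pm_{jk}(y)=\int_{I_j\cap(y_2-1,y_2+1)}A^\pm(t)\,e^{2\pi ikL\Phi_j^\pm(t)}dt .$$

Since $h'$ is odd and $h''\le-1$,

$$|(\Phi_j^+)'|\ge|y_2-2t_j|,\qquad|(\Phi_j^-)'|\ge|y_2|-w,\qquad(\Phi_j^-)''\ge2.$$

Also, $(\Phi_j^+)''$ changes sign at most once, and the $A^\pm$ have uniformly bounded size and variation.

For such amplitudes, van der Corput's lemma [18] bounds $|\int Ae^{2\pi iN\Phi}|$ by $C/(Nb)$ if $\Phi'$ is monotone with $|\Phi'|\ge b$. It gives the bound $CN^{-1/2}$ if $|\Phi''|\ge1$. Therefore

$$|R^+_{jk}|\le C\min\Big\{1,\frac1{kL|y_2-2t_j|}\Big\},\qquad
|R^-_{jk}|\le\begin{cases}C/(kL|y_2|),&|y_2|\ge2w,\\ C(kL)^{-1/2},&|y_2|<2w.\end{cases}$$

The left side of (6) vanishes outside $[-2,2]^2$. On this square, the bound for $R^+_{jk}$ and the first bound for $R^-_{jk}$ integrate to at most $C\log(kL)/(kL)$ for each $j$. On the strip $|y_2|<2w$, which is the same for all $j$, independence gives

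$$\mathbb E\Big|\sum_je^{-2\pi ik\vartheta_j}R^-_{jk}\Big|\le C(wkL)^{-1/2}.$$

Summing over $k$, some choice of the $\vartheta_j$ satisfies

$$\int|(\nu_1-u)(D_y)|\,dy\le C\Big(\frac{\log L}{wL^2}+\frac{\sqrt w}{L^{3/2}}\Big)\le CL^{-5/3}\log L.\tag{7}$$

*From arcs to points.* Only $O(L/w)$ arcs carry mass. Cut each into $\lceil wL^{7/6}\rceil$ pieces of equal height. This gives $O(L^{13/6})$ pieces, of diameter $O(L^{-7/6})$ and masses $\omega_i=O(L^{-13/6})$.

Independently replace each piece by one atom of the same mass, drawn from the normalized measure on that piece. Call the result $\nu$. The symmetric difference of $D_z$ and $D_{z'}$ has area $O(|z-z'|)$, so

$$\mathbb E\int|(\nu-\nu_1)(D_y)|^2dy\le CL^{-7/6}\sum_i\omega_i^2\le CL^{-10/3}.$$

By Cauchy–Schwarz, some realization adds only $CL^{-5/3}$ to (7). Normalizing its mass costs $O(L^{-2})$. Taking $L=cK^{6/13}$ completes the proof. ∎

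## VII. Conclusion

For kernels with polynomial covering numbers, one multiplicative capacity determines the worst-case TV exponent of mixture propagation. Interconnecting blocks with independent noises does not lower that exponent, whereas the shape of a joint noise can: a box gives $1$ and a ball gives $\frac12+\frac1{2d}$.

Our general lower bound concerns one step, generic initial densities and a subsequence of sizes. We leave open i) the logarithmic gap between Theorems 1 and 2, ii) the efficient computation of a near-optimal ellipsoid, and iii) the exact exponent for smooth densities under disc noise, where we do not claim that $10/13$ is optimal.
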